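# Functional Linear Regression from One Measurement per Curve

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The theory of functional linear regression for discretely observed data starts at two measurements per curve, because the covariance is estimated from pairs of measurements on one subject. We study the remaining case, in which each curve is measured once, with noise, at a random time. Second moments then leave the slope function undetermined. We show that the slope is nevertheless identified when the principal component scores are independent, those entering the regression are not normal, and the eigenfunctions are analytic. The corresponding eigenfunctions, eigenvalues and score distributions are identified as well. There may be infinitely many components, and the score and error distributions are unknown. An explicit estimator, built on simple complex zeros of the moment generating function of the response, recovers a fixed number of components at the usual one-dimensional smoothing rate. For the whole slope function, with coefficients of order $k^{-b}$, the minimax squared error is $(\log n)^{-(2b-1)+o(1)}$. The step from one measurement to two is thus a phase transition from logarithmic to polynomial accuracy.

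*Some key words:* Cross-sectional data; Cumulant; Identifiability; Minimax rate; Phase transition; Principal component analysis.

## 1. INTRODUCTION

Functional linear regression relates a scalar response to a random curve through an unknown slope function. Suppose that the $k$th eigenvalue of the covariance is of order $k^{-a}$ and the $k$th coefficient of the slope in the eigenbasis is $O(k^{-b})$. For $n$ fully observed curves, Hall & Horowitz (2007) found the minimax squared error to be $n^{-(2b-1)/(a+2b)}$. Zhou et al. (2023) asked what survives when each curve is measured with noise at only $N$ random times, and showed that this rate is retained once $N$ exceeds a certain power of $n$. Following the eigenfunction bounds of Zhou et al. (2025), Yan & Yao (2026a,b) obtained the minimax rate

$$
n^{-(2b-1)/(a+2b)}+(nN)^{-(2b-1)/(2a+2b)}\qquad(N\ge2). \tag{1}
$$

These results for discrete data, like those of Yao et al. (2005) and Hall et al. (2006), rest on products of two measurements from the same subject. When $N=1$ there are no such products. This is the situation in a cross-sectional study with a recorded outcome, for example when an exposure is assayed once, at an arbitrary stage of pregnancy, and birth weight is the response. For Gaussian curves the slope is then not identified, and a second measurement appears indispensable. We show that it can be dispensed with when the scores are independent and not normal. Independence of the scores is a familiar assumption in functional data analysis (Müller & Yao, 2008; Delaigle & Hall, 2010).

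That non-normality can restore identifiability is a classical idea. Geary (1942) and Reiersøl (1950) used it in errors-in-variables regression. It also gives uniqueness of linear structures with finitely many independent sources (Kagan et al., 1973, Ch. 10; Eriksson & Koivunen, 2004), and we borrow from that theory the Darmois–Skitovich device of annihilating all sources but one. Beran & Hall (1992) recovered the laws of random coefficients from one observation per subject when the regressors are known. Sturma et al. (2023) linked finitely many unpaired datasets through non-normal sources with distinct laws. In our problem each observed pair mixes infinitely many sources, whose laws may coincide and whose loadings are unknown functions. To our knowledge, neither identifiability nor rates have been established in this setting.

We make three contributions. First, we prove that every non-normal component entering the regression is identified from one measurement per curve. Second, we give a closed formula for the eigenfunctions, which yields the same convergence rate as sparse repeated measurements. Third, we determine the minimax exponents for the slope, for prediction and for the covariance. The main tool is a perturbation bound for a diverging number of eigenfunctions that uses neither an estimated covariance nor an eigenvalue gap.

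We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2[0,1]$, $\|\cdot\|_\infty$ for the supremum norm on $[0,1]$, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The $p$th cumulant of $Z$ is $\kappa_p(Z)$. We call $Z$ sub-Gaussian with constant $L$ if $E\exp(uZ)\le\exp(Lu^2)$ for all real $u$. The constant $C$ may change between occurrences, $x\lesssim y$ means $x\le Cy$, and $x\asymp y$ means $x\lesssim y\lesssim x$.

## 2. PROPOSED METHODOLOGY

### 2.1. Model setting and challenges

We observe $n$ independent copies $(T_i,W_i,Y_i)$ of $(T,W,Y)$, where

$$
X=\sum_{k\ge1}\xi_k\phi_k,\qquad \beta=\sum_{k\ge1}b_k\phi_k,\qquad Y=\langle X,\beta\rangle+e,\qquad W=X(T)+\varepsilon. \tag{2}
$$

The $\phi_k$ are orthonormal, and $\xi_k=\lambda_k^{1/2}Z_k$ with $\lambda_k>0$ and $E(Z_k^2)=1$. The variables $T,e,\varepsilon,Z_1,Z_2,\ldots$ are mutually independent. The time $T$ is uniform on $[0,1]$ and the other variables have mean zero. The covariance of $X$ is $\Gamma=\sum_k\lambda_k\phi_k\otimes\phi_k$. A *model* consists of the $\phi_k,\lambda_k,b_k$ and the laws of $Z_k,e,\varepsilon$, all of which are unknown.

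Second moments determine $\Gamma\beta$, ${\rm var}(Y)$ and $\Gamma(t,t)+{\rm var}(\varepsilon)$. They do not determine $\Gamma$ off the diagonal, so the normal equation cannot be inverted. We therefore change the target. Call component $k$ *active* if $b_k\ne0$, and for such $k$ put $\rho_k=\phi_k/b_k$. Then

$$
b_k\phi_k=\rho_k/\|\rho_k\|^2, \tag{3}
$$

so the unordered family of curves $\rho_k$ determines $\beta$.

Let $c_k=\lambda_k^{1/2}b_k$ and $\gamma_{pk}=\kappa_p(b_k\xi_k)=c_k^p\kappa_p(Z_k)$. For $1\le r<p$, let $K_{p,r}(t)$ be the joint cumulant of $r$ copies of $W$ and $p-r$ copies of $Y$, given $T=t$. Cumulants add over independent summands. The errors and the inactive components each affect only one of $W$ and $Y$, so

$$
K_{p,r}(t)=\sum_{k\ \rm active}\gamma_{pk}\,\rho_k(t)^r. \tag{4}
$$

By orthogonality,

$$
\gamma_{pk}=\langle K_{p,1},\rho_k\rangle/\|\rho_k\|^2. \tag{5}
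$$

There are three obstacles to inverting (4). For each $p$ and $t$, it gives only $p-1$ moments of a signed measure with infinitely many atoms, and the weights change with $p$. The atoms are unlabelled, so their positions at different times must be joined into curves. Finally, many curves can be exponentially close on an interval, which makes the moment problem very unstable there.

### 2.2. Proposed method

The first estimator is explicit. Suppose that the scores and errors are sub-Gaussian, and for complex $z$ define

$$
M(z)=E\{\exp(zY)\},\qquad H(z,t)=E\{W\exp(zY)\mid T=t\}.
$$

The function $M$ is the product of $E\exp(ze)$ and the factors $E\exp(zb_k\xi_k)$. A simple zero $\zeta$ of $M$ belongs to exactly one factor. If it belongs to component $k$, independence makes $\exp(\zeta Y)$ uncorrelated with $e$, $\varepsilon$ and every score other than $\xi_k$. Hence $H(\zeta,t)=\phi_k(t)E\{\xi_k\exp(\zeta Y)\}$ and $M'(\zeta)=b_kE\{\xi_k\exp(\zeta Y)\}$, which gives

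$$
\rho_k(t)=\frac{E\{W\exp(\zeta Y)\mid T=t\}}{E\{Y\exp(\zeta Y)\}}. \tag{6}
$$

If $\zeta$ belongs to the factor of $e$, the ratio is zero.

Let $\psi_1,\ldots,\psi_J$ be the first $J$ orthonormal Legendre polynomials on $[0,1]$, and put

$$
\hat M(z)=\frac1n\sum_{i=1}^n\exp(zY_i),\qquad 
\hat H(z,t)=\frac1n\sum_{i=1}^n\sum_{j=1}^JW_i\exp(zY_i)\psi_j(T_i)\psi_j(t).
$$

For each zero $\hat\zeta$ of $\hat M$ in a disc $|z|<V$, compute $\hat\rho={\rm Re}\{\hat H(\hat\zeta,\cdot)/\hat M'(\hat\zeta)\}$. Going through these functions in turn, discard any that lies within $\mathcal L^2$ distance $1/\log n$ of zero or of one already retained. Let $\check\beta$ be the sum of $\hat\rho/\|\hat\rho\|^2$ over the retained functions.

The second estimator treats a diverging number of components and does not need simple zeros. Let

$$
P=\lfloor\log n/(\log\log n)^2\rfloor,\qquad \mu_{rs}(t)=E(W^rY^s\mid T=t).
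$$

Divide $[0,1]$ into $n_0=\lceil n^{1/4}\rceil$ equal bins, and set

$$
\hat\mu_{rs}(t)=\frac{n_0}{n}\sum_{i=1}^nW_i^rY_i^s\,1(T_i\text{ is in the same bin as }t).
$$

From the class $\mathcal G$ of Section 3, choose a model, marked by tildes, that minimizes $\max_{r+s\le P}\|\tilde\mu_{rs}-\hat\mu_{rs}\|_\infty$ to within $1/n$. The choice can be made measurably from a countable dense subset. Fix $\eta\in(0,1)$, put $m=(\log n)^{1-\eta}$ and $\alpha=b+a/2$, and define

$$
\hat\beta=\sum_{l:\,|\tilde c_l|\ge m^{-\alpha}}\tilde b_l\tilde\phi_l,\qquad 
\hat\Gamma=\sum_{l:\,|\tilde c_l|\ge m^{-\alpha}}\tilde\lambda_l\,\tilde\phi_l\otimes\tilde\phi_l .
$$

*Remark 1.* Formula (6) is an instrumental variable formula. The instrument $\exp(\zeta Y)$ isolates one principal component, and it is found from the responses alone.

*Remark 2.* The estimator $\hat\beta$ serves to determine the minimax rate. It uses the constants that define $\mathcal G$, and we do not claim that it can be computed efficiently.

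## 3. THEORETICAL RESULTS

Fix $a>1$, $b>a/2+1$ and $L\ge1$. Thus $\alpha>2$.

*Condition 1.* For $p\ge1$, the $p$th absolute moments of $Z_k$, $e$ and $\varepsilon$ are at most $(Lp)^p$.

*Condition 2.* The eigenvalues satisfy $L^{-1}k^{-a}\le\lambda_k\le Lk^{-a}$.

*Condition 3.* The eigenfunctions satisfy $\|\phi_k^{(j)}\|_\infty\le L^{j+1}(k+j)^j$ for all $k\ge1$ and $j\ge0$.

*Condition 4.* The slope coefficients satisfy $|b_k|\le Lk^{-b}$.

Condition 1 asks for exponential tails. Conditions 2 and 4 are those of Hall & Horowitz (2007), without their eigenvalue spacing. Condition 3 extends the frequency condition of Zhou et al. (2023), with their $c=2$, to derivatives of all orders. It makes the eigenfunctions analytic, and it holds for the Fourier and cosine bases and the eigenfunctions of Brownian motion.

**THEOREM 1.** *Suppose that two models, the second marked by tildes, satisfy Conditions 1–4 and give the same law to $(T,W,Y)$.*

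(i) *If $b_k\neq0$ and $\xi_k$ is not normal, there are an index $l$ and a sign $\sigma$ such that $\tilde\phi_l=\sigma\phi_k$, $\tilde b_l=\sigma b_k$, and $\tilde\xi_l$ has the law of $\sigma\xi_k$.*

(ii) *If no active score of the first model is normal, then $\tilde\beta=\beta$.*

Part (ii) does not require the competing model to have non-normal scores. Among models whose components are all active and non-normal, part (i) identifies the entire law of the process $X$, although no two values of one curve are ever observed together. The proof does not use the lower bound in Condition 2, and it also covers processes of finite rank.

The eigenfunctions themselves can be identified even without a response.

**PROPOSITION 1.** *Suppose that two models satisfy Conditions 2 and 3, that their $Z_k$ and $\varepsilon$ are sub-Gaussian with a common constant, and that they give the same law to $(T,W)$. If $\phi_k$ is not constant and $\xi_k$ is not normal, then $\phi_k=\pm\tilde\phi_l$ for some $l$.*

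The next result concerns the explicit estimator and does not require analyticity.

**THEOREM 2.** *Let $Z_k,e,\varepsilon$ be sub-Gaussian with a common constant, and let $\sum_k\lambda_k$, $\sup_k\|\phi_k\|_\infty$ and $\|\beta\|$ be finite. Suppose that the zeros of $M$ in $|z|\le V$ are simple and lie in $|z|<V$. Let $\mathcal K_V$ be the finite set of components to which these zeros belong, and suppose that their eigenfunctions have $s\ge1$ continuous derivatives. If $J\asymp n^{1/(2s+1)}$, then with probability tending to one the retained functions can be labelled $\hat\rho_k$ $(k\in\mathcal K_V)$, and*

$$
\sum_{k\in\mathcal K_V}\|\hat\rho_k-\rho_k\|^2+\Big\|\check\beta-\sum_{k\in\mathcal K_V}b_k\phi_k\Big\|^2=O_p\big(n^{-2s/(2s+1)}\big).
$$

By Hadamard's factorization theorem, a sub-Gaussian law whose moment generating function has no complex zero is normal. Every active non-normal component therefore belongs to $\mathcal K_V$ for large $V$. If the slope involves only finitely many components, all non-normal, and the zeros are simple, then $\check\beta$ estimates $\beta$ itself at this rate. For $s=2$, the estimator $\hat\rho_k/\|\hat\rho_k\|$ of $\pm\phi_k$ has squared error $O_p(n^{-4/5})$. This is the rate that Hall et al. (2006) obtained from repeated measurements.

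Uniform rates require a quantitative form of non-normality.

*Condition 5.* For every active $k$ and every integer $r\ge3$, there is an integer $p\in[r,Lr]$ with $|\kappa_p(Z_k)|\ge p!\,L^{-p}$.

For large $L$, this holds for standardized gamma and Laplace laws by direct calculation. Lemma 4 shows that it holds for every non-normal sub-Gaussian law. It holds uniformly over laws with a common sub-Gaussian constant whose skewness or excess kurtosis is bounded away from zero.

Let $\mathcal G$ be the class of models satisfying Conditions 1–5, and let $\mathcal G_0$ be the subclass in which $|b_k|\ge L^{-1}k^{-b}$ for all $k$. For two models, write

$$
\Delta_p=\max_{1\le r<p}\|K_{p,r}-\tilde K_{p,r}\|_\infty .
$$

The following bound takes the place of the usual perturbation series for eigenfunctions.

**THEOREM 3.** *For each $\eta\in(0,1)$ there is $m_0=m_0(a,b,L,\eta)$ with the following property. Let $m\ge m_0$, and let two models in $\mathcal G$ satisfy $\Delta_p\le\exp(-m^{1+\eta})$ for $2\le p\le m^{1+\eta}$. Then for each $k$ with $|c_k|\ge m^{-\alpha}$, the second model has an active component $l$ such that*

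$$
\|\rho_k-\tilde\rho_l\|_\infty\le\exp(-m).
$$

No separation is assumed between the eigenvalues, the coefficients, the score distributions or the values $\rho_k(t)$.

We now state the main rate result. The prediction error for a new, fully observed curve is $\mathcal E(\hat\beta)=\sum_k\lambda_k\langle\hat\beta-\beta,\phi_k\rangle^2$.

**THEOREM 4.** *For each fixed $\eta\in(0,1)$,*

$$
\sup_{\mathcal G}E\|\hat\beta-\beta\|^2\lesssim(\log n)^{-(1-\eta)(2b-1)},\qquad 
\sup_{\mathcal G}E\{\mathcal E(\hat\beta)\}\lesssim(\log n)^{-(1-\eta)(a+2b-1)},
$$

$$
\sup_{\mathcal G_0}E\|\hat\Gamma-\Gamma\|_{\rm HS}^2\lesssim(\log n)^{-(1-\eta)(2a-1)}.
$$

**THEOREM 5.** *If $L$ is sufficiently large, then, with infima over all estimators,*

$$
\inf_{\bar\beta}\sup_{\mathcal G_0}E\|\bar\beta-\beta\|^2\gtrsim(\log n)^{-(2b-1)},\qquad 
\inf_{\bar\beta}\sup_{\mathcal G_0}E\{\mathcal E(\bar\beta)\}\gtrsim(\log n)^{-(a+2b-1)},
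$$

$$
\inf_{\bar\Gamma}\sup_{\mathcal G_0}E\|\bar\Gamma-\Gamma\|_{\rm HS}^2\gtrsim(\log n)^{-(2a-1)}.
$$

Since $\eta$ is arbitrary, the three minimax exponents are determined. In particular,

$$
\inf_{\bar\beta}\sup_{\mathcal G}E\|\bar\beta-\beta\|^2=(\log n)^{-(2b-1)+o(1)}.
$$

One measurement per curve thus resolves about $\log n$ components, whatever the value of $a$. By (1), two measurements resolve a power of $n$. The two models behind Theorem 5 share their eigenvalues, coefficients and score and error laws, so the logarithmic rate is caused by the unknown eigenfunctions alone. We have not determined the $o(1)$ term. Nor have we determined the rate in smaller classes where the $|c_k|$ are required to be well separated.

The proofs proceed as follows. Applying (4) to a polynomial that vanishes at all the large competing components isolates a product $\rho_k\prod_l(\rho_k-\rho_l)$. High-order cumulants force this product to be very small. Analyticity alone allows a product of $m$ such factors to be as small as $\exp(-Cm^2)$ even when no factor is uniformly small. That estimate suffices for Theorem 1, but it would lose half of the exponent in Theorem 4. Orthogonality recovers the loss: at a suitable location, only $O(1/\ell)$ orthogonal curves of comparable norm can follow $\rho_k$ over an interval of length $\ell$. An induction over blocks of indices deals with curves whose norms are not comparable.

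## 4. EXAMPLES

### 4.1. Uniform scores

Let the $Z_k$ be uniform on $[-\sqrt3,\sqrt3]$ and let the errors be normal. Put $\omega_k=\pi/(\sqrt3c_k)$ for an active component $k$. If no other $c_l$ is a nonzero integer multiple of $c_k$, then $\mathrm i\omega_k$ is a simple zero of $M$. By symmetry, (6) becomes

$$
\frac{\phi_k(t)}{b_k}=\frac{E\{W\sin(\omega_kY)\mid T=t\}}{E\{Y\sin(\omega_kY)\}}.
$$

Up to scale, the eigenfunction is the regression of $W\sin(\omega_kY)$ on the observation time.

### 4.2. Failures of identifiability

*Normal scores.* Let all scores and errors be normal. Let the first six eigenfunctions be $\sqrt2\cos(2\pi jt)$ and $\sqrt2\sin(2\pi jt)$ for $j=1,2,3$, all active. Add a small number $x_j$ to both eigenvalues at frequency $j$, where $x_1+x_2+x_3=0$, and rescale each $b_k$ to keep $\lambda_kb_k$ fixed. This preserves ${\rm var}\{X(t)\}$ and ${\rm cov}\{X(t),Y\}$. The variance of $Y$ is a continuous function of $x$ on a two-dimensional disc, so it takes some value twice. The two resulting models have different slopes and the same observable law.

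*Dependent scores.* In both of these models, multiply $X$ by an independent random variable taking two positive values. The scores become non-normal and remain uncorrelated, and the observable laws still agree. Independence therefore cannot be replaced by zero correlation.

*Smooth eigenfunctions.* Take orthonormal functions $F,G$ and two components $k,k'$ with $c_k=c_{k'}=c\neq0$ and identically distributed $Z_k,Z_{k'}$. Put $\Lambda=\lambda_k+\lambda_{k'}$, $u=(\lambda_k/\Lambda)^{1/2}$ and $v=(\lambda_{k'}/\Lambda)^{1/2}$. Define two models by

$$
\phi_k^\pm=uF\pm vG,\qquad \phi_{k'}^\pm=vF\mp uG. \tag{7}
$$

The pair contributes $c(Z_k+Z_{k'})$ to $Y$. Its contributions to $X$ and $\beta$ are, respectively,

$$
\Lambda^{1/2}\{(u^2Z_k+v^2Z_{k'})F\pm uv(Z_k-Z_{k'})G\},\qquad 
c\Lambda^{-1/2}\{2F\pm(v/u-u/v)G\}. \tag{8}
$$

Where $G$ vanishes, the two models coincide. Where $F$ vanishes, exchanging $Z_k$ and $Z_{k'}$ turns one into the other. If $F$ and $G$ have disjoint supports, the observable laws are equal, while the slopes differ whenever $\lambda_k\ne\lambda_{k'}$. Analyticity in Theorem 1 therefore cannot be weakened to infinite differentiability.

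## SUPPLEMENTARY MATERIAL

### S.1. Technical lemmas

Constants depend only on $a,b,L$ unless stated otherwise. Condition 1 gives $|E\exp(zZ_k)-1|\le C|z|^2\le1/2$ on a fixed complex disc. Cauchy's inequality and independence then give

$$
|\kappa_p(Z_k)|\le p!\,C^p,\qquad \Big(E\Big|\sum_kx_kZ_k\Big|^p\Big)^{1/p}\le Cp\Big(\sum_kx_k^2\Big)^{1/2}. \tag{S1}
$$

In particular, the series for $X(t)$ and $Y$ converge in all moments, which justifies (4). The series in (4) converges uniformly in $t$.

Let $d(z)$ be the distance from $z\in\mathbb C$ to $[0,1]$, and put $r_0=1/(12L)$ and $U=\{z:d(z)<r_0\}$. Taylor expansion, Condition 3 and the inequality $(k+j)^j\le2^j(k^j+j^j)$ show that $\phi_k$ extends holomorphically to $U$, with $|\phi_k(z)|\le3L\exp\{2Lk\,d(z)\}$. Active components therefore satisfy

$$
|c_k|\le Ck^{-\alpha},\quad |\gamma_{pk}|\le p!(C|c_k|)^p,\quad \|\rho_k\|\ge \frac1L,\quad |\rho_k(z)|\le \frac{C}{|c_k|}\exp\{2Lk\,d(z)\}. \tag{S2}
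$$

When comparing two models, we pool their active components into one list and omit the tildes. Each component keeps the index it has in its own model. For $0<\theta\le1/2$, let $\mathcal K(\theta)$ be the set of pooled components with $|c_l|\ge\theta$. Put $D_\theta=C_0\theta^{-1/\alpha}$, with $C_0$ large. By (S2), $\mathcal K(\theta)$ has fewer than $D_\theta$ members, their indices are less than $D_\theta$, and

$$
|\rho_l(z)|\le C_0\theta^{-1}\exp\{D_\theta d(z)\}\qquad(l\in\mathcal K(\theta),\ z\in U). \tag{S3}
$$

For $0\le\delta<1/(2L)$, call two components from different models *$\delta$-matched* if $\|\rho_l-\rho_{l'}\|_\infty\le\delta$. Curves from the same model are orthogonal, and hence at least $1/L$ apart in $\mathcal L^2$. Each component therefore has at most one partner.

**LEMMA 1.** *Let two models satisfy Conditions 1–4, and let $p\ge2$ and $\Delta_p\le\delta<1/(2L)$.*

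(i) *A $\delta$-matched pair satisfies $\|b_l\phi_l-b_{l'}\phi_{l'}\|\le L^2\delta$ and $|\gamma_{pl}-\gamma_{pl'}|\le p!\,C^p\delta$.*

(ii) *Suppose that $p>D_\theta$ and that $k\in\mathcal K(\theta)$ is not $\delta$-matched. Let $\mathcal A$ consist of the other members of $\mathcal K(\theta)$ that are not $\delta$-matched. Then, for a constant $C_1$,*

$$
|\gamma_{pk}|\,\Big\|\rho_k\prod_{l\in\mathcal A}(\rho_k-\rho_l)\Big\|_\infty\le p!\,C_1^p\,\theta^{-D_\theta-1}(\theta^p+\delta).
$$

For $D\ge2$ and $S\ge1$, let $\mathcal H(D,S)$ be the set of holomorphic functions $h\not\equiv0$ on $U$ with $|h(z)|\le S\exp\{D\,d(z)\}$. For an interval $I$, write

$$
\mathcal N_I(h)=\frac1{|I|}\int_I\log\frac1{|h(t)|}\,{\rm d}t .
$$

**LEMMA 2.** *If $h\in\mathcal H(D,S)$ and $I\subset I'\subset[0,1]$ are intervals, then*

$$
\mathcal N_I(h)\le C\log\Big(\frac{2|I'|}{|I|}\Big)\Big\{D|I'|+\log\frac{S}{\sup_{I'}|h|}\Big\}.
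$$

**LEMMA 3.** *Let $f$ be real and continuous with $\|f\|=1$, and let $D\ge2$. There is an interval $I\subset[0,1]$ of length at least $1/D$, depending only on $f$ and $D$, with the following property. Let $g_1,\ldots,g_q$, with $q\le D$, be mutually orthogonal real functions. Suppose that $\|g_l\|^2\le B$, where $B\ge1$, that $\|f-g_l\|_\infty\ge1/4$, and that $f-g_l\in\mathcal H(D,S)$. Then*

$$
\sum_{l=1}^q\mathcal N_I(f-g_l)\le CD\log D\,(B\log D+\log S).
$$

**LEMMA 4.** *Let $Z$ be sub-Gaussian with constant $L_0$, and let $|\kappa_j(Z)|\ge1/L_0$ for some $3\le j\le L_0$. Then $Z$ satisfies the requirement of Condition 5, with $L$ depending only on $L_0$.*

We also use Ostrovskii's extension of the Marcinkiewicz theorem, as stated by Eremenko & Fryntov (2021). If a characteristic function $\varphi$ is entire, has no zeros and satisfies $\log^+\log\max_{|z|=r}|\varphi(z)|=o(r)$ as $r\to\infty$, then the law is normal.

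### S.2. Proofs of the main results

*Proof of Theorem 1.* The observable laws agree and the cumulant functions are continuous, so $\Delta_p=0$ for all $p$. Let $k$ be an active component of the first model that is not $0$-matched. We show that $\xi_k$ is normal. Constants in this proof may depend on $k$ and on the two models.

At most one curve of the second model lies at $\mathcal L^2$ distance less than $1/(2L)$ from $\rho_k$, and it differs from $\rho_k$. Hence $\|\rho_k-\rho_l\|_\infty$ is bounded away from zero over all pooled components $l\ne k$.

Take $\theta=p^{-\alpha/2}$, so that $D_\theta=C_0p^{1/2}$. For large $p$, Lemma 1(ii) applies with $\delta=0$. By (S3) and Lemma 2 with $I=I'=[0,1]$, each factor $h$ in its product satisfies $\mathcal N_I(h)\le CD_\theta$. There are at most $D_\theta$ factors, so the supremum of the product is at least $\exp(-CD_\theta^2)\ge\exp(-Cp)$. Therefore

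$$
|\gamma_{pk}|\le p!\,C^p\theta^{p-D_\theta-1},\qquad |\gamma_{pk}|^{1/p}\le Cp^{1-\alpha/2+o(1)}\to0 .
$$

It follows that $\Psi(z)=\sum_{p\ge2}\gamma_{pk}z^p/p!$ is entire and is $O\{\exp(x|z|)\}$ for every $x>0$. The moment series of $b_k\xi_k$ equals $\exp\Psi$ near zero, so it converges everywhere and the moment generating function is $\exp\Psi$. Ostrovskii's theorem shows that $\xi_k$ is normal.

Every active non-normal component thus has $\rho_k=\tilde\rho_l$ for some $l$. This gives the assertions of (i) about eigenfunctions and coefficients. By (5), $b_k\xi_k$ and $\tilde b_l\tilde\xi_l$ have the same cumulants, and by Condition 1 they have the same law.

For (ii), we have $\sum_k\lambda_kb_k\phi_k=K_{2,1}=\sum_l\tilde\lambda_l\tilde b_l\tilde\phi_l$. By (i), each nonzero term on the left equals a distinct term on the right. The remaining terms on the right are orthogonal and sum to zero, so their $\tilde b_l$ vanish. Hence $\tilde\beta=\beta$. ∎

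*Proof of Proposition 1.* Given $T=t$, the moment generating function of $W$ is the absolutely convergent product $E\exp(z\varepsilon)\prod_lE\exp\{z\phi_l(t)\xi_l\}$. By Hadamard's theorem, $E\exp(z\xi_k)$ has a zero $z_0\ne0$. For almost every $t$, the number $z_0/\phi_k(t)$ is then a zero of some factor in the product for the second model.

There are countably many factors, and each underlying moment generating function has countably many zeros. Hence, for some fixed $z_1$ and $l$, one of the identities $z_0=z_1\phi_k(t)$ and $z_0\tilde\phi_l(t)=z_1\phi_k(t)$ holds on a set of positive measure. By analyticity it holds everywhere. The first is excluded because $\phi_k$ is not constant. The second gives $\phi_k=\pm\tilde\phi_l$, since both functions are real with unit norm. ∎

*Proof of Theorem 2.* Since $\sum_kc_k^2<\infty$, the response is sub-Gaussian and the product for $M$ converges absolutely. This justifies the derivation of (6). Let $\Pi$ be the projection onto the span of $\psi_1,\ldots,\psi_J$. Uniformly on $|z|=V+2$,

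$$
E|\hat M(z)-M(z)|^2=O(1/n),\qquad E\|\hat H(z,\cdot)-\Pi H(z,\cdot)\|^2=O(J/n).
$$

Cauchy's formula gives the same bounds for the suprema over $|z|\le V+1$, and gives the first bound for $\hat M'-M'$.

By Rouché's theorem, with probability tending to one the zeros of $\hat M$ and $M$ in $|z|<V$ correspond one to one. Simplicity gives $\hat\zeta-\zeta=O_p(n^{-1/2})$. The map $z\mapsto H(z,\cdot)$ is locally Lipschitz into $\mathcal L^2$, so

$$
\big\|\hat\rho-\Pi H(\zeta,\cdot)/M'(\zeta)\big\|=O_p\{(J/n)^{1/2}\}.
$$

The ratio $H(\zeta,\cdot)/M'(\zeta)$ is either zero or some $\rho_k$ with $k\in\mathcal K_V$. Jackson's inequality gives $\|\rho_k-\Pi\rho_k\|=O(J^{-s})$. The possible limits are finite in number and distinct, and the errors are $o_p(1/\log n)$. With probability tending to one, exactly one function is therefore retained for each $k\in\mathcal K_V$, and no others. The bound for $\check\beta$ follows from (3). ∎

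*Proof of Theorem 3.* Constants may now also depend on $\eta$, and $m$ is large. Fix an integer $R>a/\eta$. Fix $\tau\in(0,1)$ with $3C_1L\tau\le1$ and $\tau L^{3/2}\le1/2$. For $j=0,\ldots,R$, put

$$
\theta_j=\tau^{R-j}m^{-\alpha},\qquad P_j=m^{1+\eta}(\log m)^{-3j},\qquad \delta_j=\exp(-P_j),
$$

and let $D=D_{\theta_0}\asymp m$. We prove the following statement by induction on $j$:

*Every member of $\mathcal K(\theta_j)$ with index less than $D^{j/R}$ is $\delta_j$-matched.*

The case $j=0$ is vacuous. The case $j=R$ implies the theorem, because all the relevant indices are less than $D$ and $P_R\ge m$.

Assume the statement for some $j<R$. Take $k\in\mathcal K(\theta_{j+1})$ with index less than $D^{(j+1)/R}$. If $k$ is $\delta_j$-matched, there is nothing to prove. Otherwise put $\theta=\tau|c_k|\in[\theta_j,1/2]$, and let $\mathcal A$ be as in Lemma 1(ii) with $\delta=\delta_j$. Set

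$$
f=\rho_k/\|\rho_k\|,\qquad g_l=\rho_l/\|\rho_k\|\quad(l\in\mathcal A).
$$

*Step 1: the product is small.* By Condition 5, choose $p\asymp P_j(\log m)^{-3/2}$ with $|\gamma_{pk}|\ge p!(|c_k|/L)^p$. Then $D<p\le P_0$ and $\Delta_p\le\delta_j$. Lemma 1(ii) and $\|\rho_k\|\ge1/L$ give

$$
\Big\|f\prod_{l\in\mathcal A}(f-g_l)\Big\|_\infty\le L^D\theta^{-D-1}\big\{(C_1L\tau)^p+(C_1L/|c_k|)^p\delta_j\big\}.
$$

The first term in braces is at most $3^{-p}$. The second is at most $\exp(Cp\log m-P_j)\le3^{-p}$. The factor in front is $\exp\{O(m\log m)\}=\exp\{o(p)\}$. The right-hand side is therefore at most $\exp(-p)$. For the interval $I$ that Lemma 3 assigns to $f$ and $D$, we obtain

$$
\mathcal N_I(f)+\sum_{l\in\mathcal A}\mathcal N_I(f-g_l)\ge p. \tag{S4}
$$

*Step 2: one factor is responsible.* By the induction hypothesis, every $l\in\mathcal A$ has index at least $D^{j/R}$. Hence

$$
\|g_l\|^2=\frac{c_k^2\lambda_l}{c_l^2\lambda_k}\le\tau^{-2}L^2D^{a/R}=:B .
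$$

No factor vanishes identically, because $k$ is unmatched. By (S3), all factors lie in $\mathcal H(D,S)$ for some $S\le m^C$.

Call $l$ *close* if $\|f-g_l\|_\infty<1/4$. Components from the same model as $k$ are not close, since they are orthogonal to $f$. At most one component of the other model is close, since two orthogonal functions cannot both lie within $1/4$ of $f$.

Apply Lemma 3 separately to the components of each model that are not close. Add the zero function to the family from the model of $k$, to account for the factor $f$. The total contribution of these terms to (S4) is at most

$$
CBD(\log D)^2\le Cm^{1+a/R}(\log m)^2=o(p).
$$

A close component $l$ must therefore exist, and it satisfies $\mathcal N_I(f-g_l)\ge p/2$.

*Step 3: that factor is uniformly small.* Lemma 2 with $I'=[0,1]$ gives

$$
p/2\le C\log(2D)\{D+\log(S/\|f-g_l\|_\infty)\}.
$$

Since $D=o(p/\log m)$ and $\|\rho_k\|\le m^C$, we conclude that

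$$
\|\rho_k-\rho_l\|_\infty\le\exp\{-p/(C\log m)\}\le\exp\{-P_j(\log m)^{-3}\}=\delta_{j+1}.
$$

This completes the induction. ∎

*Proof of Theorem 4.* Fix $0<\nu<\min\{1,(a-1)/2\}$. Conditions 2 and 3 give $\sum_k\lambda_k\{\phi_k(t)-\phi_k(t')\}^2\le C|t-t'|^{2\nu}$. By (S1) and Hölder's inequality, for $r+s\le P$,

$$
|\mu_{rs}(t)-\mu_{rs}(t')|\le P^{CP}|t-t'|^\nu,\qquad {\rm var}\{\hat\mu_{rs}(t)\}\le P^{CP}n_0/n .
$$

Here $P^{CP}=n^{o(1)}$. Summing the variances over bins and pairs $(r,s)$ yields

$$
E\max_{r+s\le P}\|\hat\mu_{rs}-\mu_{rs}\|_\infty^2\le n^{o(1)}(n_0^2/n+n_0^{-2\nu})\le n^{-\nu/2+o(1)} .
$$

For large $n$, the maximum error is thus at most $n^{-\nu/8}$ outside an event of probability $n^{-\nu/8}$. All three losses are bounded over $\mathcal G$, so that event contributes a negligible amount to the risks.

On its complement, $\max_{r+s\le P}\|\tilde\mu_{rs}-\mu_{rs}\|_\infty\le3n^{-\nu/8}$. A cumulant of order $p\le P$ is a sum over at most $P^P$ partitions of products of moments of total order $p$, with coefficients at most $P!$ in absolute value. Hence

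$$
\Delta_p\le P^{CP}n^{-\nu/8}\le\exp(-P)\qquad(2\le p\le P).
$$

Since $m^{1+\eta}=(\log n)^{1-\eta^2}\le P$, Theorem 3 applies to the true and fitted models in either order.

Each of the $O(m)$ components retained in $\hat\beta$ is therefore $\exp(-m)$-matched to a true component. Each true component with $|c_k|\ge2m^{-\alpha}$ is also matched. Its partner is retained, by Lemma 1(i) and $\gamma_{2k}=c_k^2$. Thus, for some set $\mathcal S\subset\{k:|c_k|<2m^{-\alpha}\}$,

$$
\Big\|\beta-\hat\beta-\sum_{k\in\mathcal S}b_k\phi_k\Big\|\le Cm\exp(-m).
$$

For $k\in\mathcal S$ we have $c_k^2\le C\max(k,m)^{-2\alpha}$ and $b_k^2\le Lk^ac_k^2$. Consequently,

$$
\sum_{k\in\mathcal S}b_k^2\lesssim m^{1-2b},\qquad \sum_{k\in\mathcal S}\lambda_kb_k^2\lesssim m^{1-a-2b}.
$$

These are the first two bounds.

For the third, use $\lambda_k\phi_k\otimes\phi_k=\gamma_{2k}\rho_k\otimes\rho_k$. By Lemma 1(i) and (S3), the matched terms differ in total by at most $m^C\exp(-m)$ in Hilbert–Schmidt norm. In $\mathcal G_0$, every $k\in\mathcal S$ satisfies $k\ge m/C$, so $\sum_{k\in\mathcal S}\lambda_k^2\lesssim m^{1-2a}$. ∎

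*Proof of Theorem 5.* We use $m$ copies of (7), replacing disjoint supports by exponential localization. In this proof $m=\lceil C_2\log n\rceil$, with $C_2$ large.

Let $h_m(t)$ be $\cos^{2m}(\pi t)$ divided by its integral over $[0,1]$, which is at least $1/(2m+1)$. Define

$$
\Omega(t)=4\int_{1/8}^{3/8}h_m(t-x)\,{\rm d}x .
$$

This is a trigonometric polynomial of degree at most $m$, with $0\le\Omega\le4$ and $\int_0^1\Omega=1$. Its Fourier coefficients vanish at nonzero multiples of four. On $[1/2,1]$ it is at most $(2m+1)\cos^{2m}(\pi/8)$. By the Fejér–Riesz theorem, $\Omega=|w|^2$ for some $w(t)=\sum_{j=0}^mw_j\exp(2\pi\mathrm ijt)$. For $j=1,\ldots,m$, put

$$
F_j(t)=\sqrt2\,{\rm Re}\big[w(t)\exp\{2\pi\mathrm i(m+4j)t\}\big],
$$

$$
G_j(t)=\sqrt2\,{\rm Re}\big[w(t-1/2)\exp\{2\pi\mathrm i(6m+4j)t\}\big].
$$

The vanishing Fourier coefficients make each family orthonormal. The two families are orthogonal to each other, because their frequencies lie in $(m,6m]$ and $(6m,11m]$.

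Let $\lambda_k=k^{-a}$, let the $Z_k$ be uniform on $[-\sqrt3,\sqrt3]$, and let $e,\varepsilon$ be standard normal. For each pair $k=m+j$, $k'=2m+j$, use (7) with $F_j,G_j$ and $c=(3m)^{-\alpha}$. For the other indices put $b_k=k^{-b}$, with $\phi_k(t)=\sqrt2\cos(2\pi kt)$ if $k\le m$ and $\phi_k(t)=\sqrt2\cos(8\pi kt)$ if $k>3m$.

Each eigenfunction is bounded by $4$ and has degree at most $11k$, so Bernstein's inequality gives Condition 3. Also $3^{-\alpha}k^{-b}\le b_k\le k^{-b}$. By Lemma 4, both models belong to $\mathcal G_0$ for large $L$.

In each model, alter $X$ by deleting the $G_j$ terms of (8) on $[0,1/2]$ and the $F_j$ terms on $(1/2,1]$. Leave $Y$ unchanged. By the exchange argument of Section 4.2, the two altered laws of $(T,W,Y)$ are identical.

Conditioning on $T$, $e$ and the scores bounds the Kullback–Leibler divergence between an original law and its altered version by half the expected squared norm of the deleted terms. This is at most $Cm\cos^{2m}(\pi/8)$, which is $o(1/n)$ for large $C_2$. By Pinsker's inequality and the triangle inequality, the total variation distance between the two original $n$-sample laws tends to zero.

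In each pair, $\Lambda\asymp m^{-a}$ and $(3/2)^{a/2}\le u/v\le2^{a/2}$. By (8), the coefficient of $F_j\otimes G_j$ in $\Gamma^\pm$ is $\pm\Lambda uv(u^2-v^2)$. Together with the expression for the slope in (8), this gives

$$
\|\beta^+-\beta^-\|^2\asymp m^{1-2b},\qquad \|\Gamma^+-\Gamma^-\|_{\rm HS}^2\asymp m^{1-2a}.
$$

Let $\Pi_0$ be the projection onto the span of the $F_j$ and $G_j$, which contains $\beta^+-\beta^-$. Under either model, $\mathcal E(\bar\beta)\ge(3m)^{-a}\|\Pi_0(\bar\beta-\beta^\pm)\|^2$. Le Cam's two-point argument (Tsybakov, 2009, Ch. 2) now gives all three bounds. ∎

### S.3. Proofs of the lemmas

*Proof of Lemma 1.* For nonzero real functions $x$ and $y$,

$$
\Big\|\frac{x}{\|x\|^2}-\frac{y}{\|y\|^2}\Big\|=\frac{\|x-y\|}{\|x\|\,\|y\|}.
$$

With (3) and (S2), this proves the first bound in (i). The second follows from (5), since $\|K_{p,1}\|\le p!\,C^p$ by (S2) and $\Delta_p\le\delta$.

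For (ii), fix $t$ and put $Q(x)=x\prod_{l\in\mathcal A}\{x-\rho_l(t)\}$. Its degree $q$ satisfies $q\le D_\theta<p$, and it has no constant term. The absolute values of its coefficients sum to at most $(C/\theta)^q$. By (4),

$$
\Big|\sum_l\pm\gamma_{pl}\,Q\{\rho_l(t)\}\Big|\le(C/\theta)^q\delta,
$$

where the sum is over the pooled list and the sign indicates the model. The terms with $l\in\mathcal A$ vanish.

At most $D_\theta$ matched pairs have a member in $\mathcal K(\theta)$. For $|x|\le C/\theta$, both $|Q(x)|$ and $|Q'(x)|$ are at most $C^p\theta^{-q}$. By (i), these pairs together contribute at most $p!\,C^p\theta^{-q}\delta$.

Every remaining $l\ne k$ has $|c_l|<\theta$, so $|Q\{\rho_l(t)\}|\le(C/|c_l|)^q$ by (S2) and (S3). Since $\sum_l|c_l|\le C$, these terms contribute at most

$$
p!\,C^p\sum_{l:\,|c_l|<\theta}|c_l|^{p-q}\le p!\,C^p\theta^{p-q-1}.
$$

Isolating the term $l=k$ proves (ii). ∎

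*Proof of Lemma 2.* The function $u=D|I'|+\log(S/|h|)$ is nonnegative and superharmonic on the set of points within distance $r_0|I'|$ of $I'$. It dominates $\log(1/|h|)$. Rescale $I'$ to $[0,1]$, so that this set becomes $U$. It suffices to show that, in the new coordinates,

$$
\frac1{|I|}\int_Iu\le C\log(2/|I|)\,u(x)\qquad(x\in[0,1]). \tag{S5}
$$

By the Riesz decomposition (Ransford, 1995, §4.5), $u=u_0+\sum_j\Phi(\cdot,z_j)$. Here $u_0$ is nonnegative and harmonic, $\Phi$ is the Green function of $U$, and the $z_j$ are the zeros of $h$, counted with multiplicity. We check (S5) for each summand.

For $u_0$, and for poles with $d(z_j)\ge r_0/2$, it follows from Harnack's inequality on $\{z:d(z)<r_0/2\}$. For the other poles, compactness gives $\Phi(x,z_j)\ge1/C$. Since $U$ has diameter less than three, we also have $\Phi(t,z_j)\le\log(3/|t-z_j|)$. The average of this bound over $I$ is at most $1+\log(6/|I|)$, which proves (S5). ∎

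*Proof of Lemma 3.* Let $t_0$ minimize $\int_0^t(f^2-1/2)$ over $t\in[0,1]$, and put $I_\ell=[t_0-\ell,t_0+\ell]\cap[0,1]$. Minimality gives $\int_{t_0}^{t_0+\ell}f^2\ge\ell/2$ when $t_0+\ell\le1$. It also gives $\int_{t_0}^1f^2\ge\int_0^1(f^2-1/2)=1/2$. Therefore

$$
v_\ell:=\int_{I_\ell}f^2\ge\ell/2\ge|I_\ell|/4\qquad(0<\ell\le1).
$$

Take $I=I_{1/D}$. Let $\ell_l$ be the smallest $\ell\in[1/D,1]$ such that $\sup_{I_\ell}|f-g_l|\ge1/4$. If $\ell_l>\ell\ge1/D$, then

$$
\int_{I_\ell}fg_l\ge v_\ell-\tfrac14(|I_\ell|v_\ell)^{1/2}\ge v_\ell/2 .
$$

Bessel's inequality, applied to $f1_{I_\ell}$, shows that the number of such $l$ is at most $4B/v_\ell\le8B/\ell$. Hence

$$
\sum_{l=1}^q\ell_l\le\frac qD+\int_{1/D}^1\frac{8B}{\ell}\,{\rm d}\ell\le1+8B\log D .
$$

Lemma 2 with $I'=I_{\ell_l}$ gives $\mathcal N_I(f-g_l)\le C\log(2D)\{2D\ell_l+\log(4S)\}$. Summing over $l$ completes the proof. ∎

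*Proof of Lemma 4.* Constants here depend only on $L_0$. The moment generating function of $Z$ is entire and bounded by $\exp(L_0|z|^2)$. Let $w_1,w_2,\ldots$ be the reciprocals of its zeros, counted with multiplicity and ordered by decreasing modulus. Pad the sequence with zeros if it is finite. Jensen's formula gives $|w_i|\le Ci^{-1/2}$, and Hadamard's theorem gives

$$
\kappa_p(Z)=-(p-1)!\sum_iw_i^p\qquad(p\ge3).
$$

Thus $1/L_0\le|\kappa_j(Z)|\le C|w_1|^{1/2}$, so $|w_1|\ge1/C$. We can therefore fix an integer $q$, depending only on $L_0$, such that $|w_i|\le|w_1|/2$ for $i>q$. Then $\sum_{i>q}|w_i|^p\le C(|w_1|/2)^p$ for $p\ge3$.

Turán's second main theorem (Montgomery, 1994, Ch. 5) states that, for each integer $r\ge0$, some $p\in\{r+1,\ldots,r+q\}$ satisfies

$$
\Big|\sum_{i\le q}w_i^p\Big|\ge\Big\{\frac{q}{8\exp(1)(r+q)}\Big\}^q|w_1|^p .
$$

For $r$ above a constant $r_1$, this is at least twice the bound on the tail, and so $|\kappa_p(Z)|\ge p!\,C^{-p}$. Enlarging $L$ covers $3\le r\le r_1$. ∎
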